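\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\td}{\tilde d}
\newcommand{\hd}{\hat d}

\title{Tight Trade-offs between Ballots and Value Queries\\ for $k$-Committee Election}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pulyassary and Swamy showed that $O(\log k\log n)$ value queries per agent suffice to elect a
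$k$-committee with constant distortion for the $\ell$-centrum objective, when $n$ agents in a
metric space first rank all the candidates. We determine how far this ordinal input can be
reduced. In a \emph{ballot with $c$ tiers}, an agent only sorts the candidates into $c$ classes
whose sizes are fixed in advance.

Suppose that the candidates are the agents themselves and $k\le n/2$. We prove that bounded
distortion requires $\Omega\bigl(\min\{k^{1/2^{c-1}},n^{1/(2^c-1)}\}\bigr)$ queries per agent,
whatever the tier sizes. For suitable tier sizes, a randomized mechanism matches this bound up to
an additive $O(\log^*c)$ and has constant distortion with probability $1-e^{-k}$. Thus one
approval set per agent reduces the complexity from $\Theta(k)$ to
$\Theta(\min\{\sqrt k,n^{1/3}\})$, and $(1+o(1))\log_2\log_2k$ tiers are necessary and sufficient
for $\operatorname{polylog}k$ queries per agent. We obtain a similarly tight bound for truncated
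rankings. Two other guarantees need much finer ballots. For $k\ge3$, the \emph{total} number of
queries is at least $n/(16c)-1$. With a separate set of $m\ge2k$ candidates, the per-agent
complexity is $\Omega(\min\{k,m^{1/c}\})$.
\end{abstract}

\section{Introduction}

In metric $k$-committee election, a set $\C$ of $n$ agents and a set $A$ of $m$ candidates lie in
an unknown metric space. We must choose at most $k$ candidates, and each agent pays her distance
to the nearest one chosen. The \emph{$\ell$-centrum} objective adds up the $\ell$ largest
payments, so it includes $k$-center ($\ell=1$) and $k$-median ($\ell=n$). The
\emph{distortion}~\cite{PR06} of a mechanism is the worst-case ratio between its cost and the
optimum.

Rankings alone do not give bounded distortion once $k\ge3$~\cite{CSV22,PS25}. Pulyassary and
Swamy~\cite{PS25} therefore allow \emph{value queries}, in which an agent reports her distance to
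one candidate. They obtain constant distortion with $O(\log k\log n)$ queries per agent, both for
$A=\C$ and for $A\ne\C$, and with $O(k^2\log^2n\log\ell)$ queries in total for $A=\C$.

These bounds treat the rankings as free. Yet when $A=\C$, an agent who answers a few queries has
already had to rank the entire population. Ballots used in practice ask for much less: a short
ranked list, a set of approved names, or a few grades. At the other extreme, with no ballots at
all, $\Omega(k)$ queries per agent are necessary~\cite{MP04}. This raises the question that we
study: \emph{how coarse can the ballots be made before the guarantees of~\cite{PS25} are lost?}

\subsection{Our contributions}

A \emph{format} is a list of \emph{cut points} $t_1<\dots<t_c=m$. An agent's ballot reveals, for
each $j$, the unordered set of her $t_j$ favorite candidates. The format has $c$ \emph{tiers}. Its
\emph{length} is $t_{c-1}$, since the last tier need not be written down. One tier carries no
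information, two tiers give a $t_1$-approval ballot, and the cut points $1,2,\dots,L,m$ give a
top-$L$ ranking.

We first consider $A=\C$. For $c$ tiers and length $L$, the answer is
\begin{equation}\label{phi}
\Phi=\max\Bigl\{\min\bigl\{k^{1/2^{c-1}},\,n^{1/(2^c-1)}\bigr\},\
\min\bigl\{k/L,\,n/L^2\bigr\}\Bigr\}.
\end{equation}
All our lower bounds hold for every $\ell$, and for randomized mechanisms that query adaptively.
They assume only \emph{bounded distortion}: for some finite $\alpha$, which may depend on
$n,m,k,\ell$, the cost is at most $\alpha\cdot\OPT$ with probability at least $1/2$ on every
instance. Throughout, the query budget $q$ is a positive integer.

\begin{theorem}\label{lower}
Let $A=\C$ and $k\le n/2$. Suppose that each agent has a fixed format with at most $c$ tiers and
length at most $L$; different agents may have different formats. If a mechanism with bounded
distortion asks each agent at most $q$ queries, then $q\ge\Phi/20$.
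\end{theorem}

\begin{theorem}\label{upper}
Let $A=\C$ and $k<n$. For all $c,L\ge1$, there is a format with at most $c$ tiers and length at
most $L$, common to all agents, such that the following holds for every $\ell$. A randomized
polynomial-time mechanism asks each agent $O(\Phi+\log^*c)$ queries and, with probability at least
$1-e^{-k}$, returns a committee of cost $O(\OPT)$. The hidden constants are absolute.
\end{theorem}

Table~\ref{summary} lists some special cases. Starting from $k$, each new tier takes roughly a
square root of the query complexity. In particular, $\log\log k+O(1)$ tiers and
$\min\{k,\lceil\sqrt n\rceil\}$ names per ballot already allow $O(\log^*k)$ queries per agent,
which is fewer than~\cite{PS25} uses with complete rankings. The theorems also show that, for
fixed $c$, tolerating a larger distortion saves only a constant factor in queries. Our distortion
constant is very large, and we have not tried to reduce it.

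\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Ballot} & \textbf{Lower bound} & \textbf{Upper bound}\\ \midrule
None ($c=1$) & $\Omega(k)$ & matching\\
One approval set ($c=2$) & $\Omega(\min\{k^{1/2},n^{1/3}\})$ & matching\\
Three tiers & $\Omega(\min\{k^{1/4},n^{1/7}\})$ & matching\\
$\lceil\log\log k\rceil+1$ tiers & -- & $O(\log^*k)$\\
Top-$L$ ranking & $\Omega(\min\{k/L,n/L^2\})$ & matching, plus $O(\log^*k)$\\ \bottomrule
\end{tabular}
\caption{Queries per agent for constant distortion, with the best tier sizes, when $A=\C$ and
$4\le k\le n/2$. The lower bound in the first row is classical.}\label{summary}
\end{table}

The other two guarantees of~\cite{PS25} cannot be obtained from such coarse ballots. The total
query bound needs $n/(k^2\operatorname{polylog}n)$ tiers.

\begin{theorem}\label{total}
Let $A=\C$ and $3\le k\le n/2$, and fix a common format with $c$ tiers. Every mechanism with
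bounded distortion makes at least $n/(16c)-1$ queries in total in the worst case.
\end{theorem}

When $A\ne\C$, the exponent decreases like $1/c$ instead of $2^{-c}$. So the two settings, which
have the same $O(\log k\log n)$ bound in~\cite{PS25}, need very different ballots.

\begin{theorem}\label{general}
Let $A\ne\C$, $k<n$ and $k\le m/2$.
\begin{enumerate}[(a),nosep]
\item Fix a common format with $c$ tiers. If a mechanism with bounded distortion asks each agent at
most $q$ queries, then $q\ge\min\{k,m^{1/c}\}/20$.
\item For some format with at most $c$ tiers, $O(c\,m^{1/c}\log(mn))$ queries per agent give
constant distortion for every $\ell$.
\end{enumerate}
\end{theorem}

\paragraph{Technical contributions and overview.}
The lower bound comes from hiding a close pair among $b$ groups of $t$ co-located agents. A ballot
with no cut point between $t$ and $bt$ says nothing about this pair. The agents can answer $qbt$
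queries and there are about $b^2/2$ pairs, so $b=O(qt)$. Consecutive cut points must therefore
satisfy $t_{j+1}=O(qt_j^2)$, until $qt_j$ reaches about $k$.

The main work is to show that this is essentially the only obstruction. In the hard instance, $t$
co-located agents can pool their queries. A general metric has no such groups, and a ballot does
not even identify the farthest member of a tier. We use three ideas.
\begin{enumerate}[leftmargin=*,itemsep=0.2ex]
\item \textbf{Teams (Section~\ref{teams}).} For each cut point $t$, we find disjoint teams of $t$
agents, so that every agent has a team not much farther away than her $t$-th neighbor. Radii are
estimated by following two ballots in succession. When this fails, the neighborhood is closed under
taking neighbors, and its radius is not needed.
\item \textbf{One witness per team (Section~\ref{oracleproof}).} A team measures its distance only
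to teams that lie wholly within the next cut point of its leader. Passing the remaining pairs to
the next level could lose a constant factor at every level. We show that a single extra measurement
handles all of a team's remaining pairs, so the error is independent of $c$.
\item \textbf{Sampling without a guess (Section~\ref{sampling}).} The adaptive sampling algorithm
of~\cite{PS25} is run once for each guess of a threshold, and we cannot afford the repetitions. We
read the threshold off the current solution, and show that a single run suffices, even with
approximate distances.
\end{enumerate}

\subsection{Related work}

The closest works are~\cite{PS25} and that of Burkhardt et al.~\cite{BCFRSS24}. The latter obtains
constant distortion with $2k$ queries in total for $k$-center and $O(k^4\log^5n)$ for $k$-median,
and shows that $\Omega(k)$ queries in total are necessary. Fotakis et al.~\cite{FGP25} study the
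line, and Gadekar et al.~\cite{GGTT25} add representation constraints. All of these assume complete
rankings. Truncated rankings without value queries have been studied in the metric
single-winner setting~\cite{Kem20,AFP22} and in the welfare setting~\cite{BHLS22}. Latifian et
al.~\cite{LNV26} consider welfare-maximizing committees with tiers defined by utility thresholds.
We know of no earlier trade-off between ballots and value queries for metric committee election.

Hiding a close pair is a standard way to prove lower bounds for clustering; see, e.g., Bateni et
al.~\cite{BDJW24}. Our recurrence resembles Valiant's for finding a maximum in
parallel~\cite{Val75}. The hierarchy of leaders follows the distance oracles and emulators of Thorup
and Zwick~\cite{TZ05,TZ06}. The exponent $1/(2^c-1)$ also appears in the size of their emulators,
whose multiplicative stretch, however, is not bounded independently of the number of levels. Giving
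the levels geometrically decreasing budgets is an idea from~\cite{EN19,HP19}. Choosing disjoint
balls in order of radius is standard; see, e.g., \cite{CDG06}. Our sampling analysis builds
on~\cite{ADK09,PS25}.

\section{Preliminaries}

The distance $d$ is a metric on $\C\cup A$ in which distinct points may be co-located. Each agent
$x$ has a total order on $A$ along which $d(x,\cdot)$ is non-decreasing. Let $N_t(x)$ be the set of
her first $t$ candidates, and let $\rho_t(x)=\max_{a\in N_t(x)}d(x,a)$. A mechanism sees $N_t(x)$
for the cut points $t$ of $x$'s format. A value query for $d(x,a)$ is charged to $x$, and query
bounds are required to hold on every run. When $A=\C$, each agent ranks herself first. Then
$N_1(x)=\{x\}$ is known for free, so we put $t_0=1$ and assume $t_1\ge2$.

Write $\topl(v)$ for the sum of the $\ell$ largest entries of a non-negative vector $v$. This
function is monotone and subadditive. The cost of $S\subseteq A$ is $\topl(d(\C,S))$, where
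$d(\C,S)=(d(x,S))_{x\in\C}$, and $\OPT$ is the least cost of a set of at most $k$ candidates. The
symbol $\log$ denotes the base-$2$ logarithm.

Since $\rho_t(x)$ is the least radius of a ball around $x$ that contains $t$ candidates, we have
the following fact, which we use without further comment.

\begin{fact}
If $a\notin N_t(x)$, then $d(x,a)\ge\rho_t(x)$. For any agents $x,y$, we have
$\rho_t(y)\le\rho_t(x)+d(x,y)$.
\end{fact}

Our proofs need one outside result. When $A=\C$ and the metric is known, $\ell$-centrum has a
polynomial-time $(5+\varepsilon)$-approximation algorithm~\cite{CS19}. We call it $\mathcal A$, and
use it with ratio $6$.

\section{Lower bounds when \boldmath$A=\C$}\label{sec:lower}

\subsection{Per-agent queries: Proof of Theorem~\ref{lower}}

Let $\lambda=10q$. A \emph{$\tau$-block} is a set of $\lambda\tau^2$ agents, divided into
$\lambda\tau$ groups of size $\tau$. Its \emph{window} is the open interval $(\tau,\lambda\tau^2)$.
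The block is \emph{blind} if none of its agents has a cut point in its window.

Take one or more disjoint blocks that have, in total, at most $n/2$ agents and at most $k$ groups.
The \emph{planted instance} on these blocks is the following random instance.
\begin{itemize}[nosep]
\item In each block, independently, merge a uniformly random pair of groups into one \emph{class}.
Every other group is a class by itself.
\item Divide the agents outside the blocks, in a fixed way, into further groups. These are also
classes, and their number is chosen so that there are exactly $k$ classes. This is possible since
$k\le n/2$.
\item Distances are $0$ within a class and $1$ between classes.
\item An agent ranks herself, then the rest of her group, then the group merged with hers (if any),
then the rest of her block (if any), and then everyone else. Within each stage she follows one
fixed order of $\C$.
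\end{itemize}
Here $\OPT=0$. So a mechanism with bounded distortion must, with probability at least $1/2$, return
a committee that meets every class. We say that it \emph{succeeds} when it does.

\begin{lemma}\label{blind}
Fix the formats and the blocks, and suppose that some block is blind. A mechanism that asks each
agent at most $q$ queries succeeds on the planted instance with probability at most $4/9$.
\end{lemma}

\begin{proof}
Let $X$ be a blind $\tau$-block, with $b=\lambda\tau$ groups. Fix the coins of the mechanism and
the merges in all other blocks. Let $I_e$ be the instance in which the pair $e$ of groups of $X$ is
merged, and let $I_0$ be the instance with no merge in $X$, which has $k+1$ classes.

All these instances have the same ballots. Indeed, the merge changes only the rankings of agents in
$X$, and only within positions $\tau+1,\dots,\lambda\tau^2$.

Run the mechanism on $I_0$, and let $F$ be its output. A query has different answers in $I_0$ and
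$I_e$ only if it joins the two groups of $e$. Such a query is asked of an agent in $X$, and these
agents are asked at most $qb\tau$ queries. So for all but $qb\tau$ pairs $e$, the output on $I_e$
is also $F$. Now $F$ misses some class of $I_0$, and it can succeed on $I_e$ only if this class is
one of the groups of $e$. That holds for at most $b-1$ pairs. The success probability is therefore
at most
\[
\frac{qb\tau+b-1}{\binom b2}\le\frac{2(q\tau+1)}{10q\tau-1}\le\frac49.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $\tau_j=\lambda^{2^j-1}$, so that $\tau_{j+1}=\lambda\tau_j^2$. Suppose that
\[
\lambda\tau_{c-1}=\lambda^{2^{c-1}}\le k\qquad\text{and}\qquad
\tau_c=\lambda^{2^c-1}\le\frac n{2c}.
\]
The $c$ windows $(\tau_j,\tau_{j+1})$, $0\le j<c$, are disjoint and lie below $n$. Each agent has
at most $c-1$ cut points below $n$, so she misses some window. Hence there is a window, say the
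$j$-th, that is missed by at least $n/c$ agents. These agents contain a blind $\tau_j$-block, and
planting it contradicts Lemma~\ref{blind}. So one of the two inequalities fails. As
$(2c)^{1/(2^c-1)}\le2$, we get
$\lambda\ge\frac12\min\{k^{1/2^{c-1}},n^{1/(2^c-1)}\}$.

Next, suppose that $\lambda L\le k$ and $\lambda L^2\le n/2$. No cut point lies strictly between
$L$ and $n$, so any $L$-block is blind, and we again have a contradiction. Thus
$\lambda\ge\frac12\min\{k/L,n/L^2\}$. Together, the two bounds give $10q\ge\Phi/2$.
\end{proof}

\begin{remark}
Theorem~\ref{lower} does not rely on ties or on zero distances. For distinct agents, use distance
$\varepsilon$ within a group, $2\varepsilon$ between the merged groups, $1$ elsewhere in the block,
and $2$ otherwise. Add distinct perturbations in $(0,\varepsilon/2)$ that do not depend on the
merge. For small $\varepsilon$ this is a metric without ties, and the proof of Lemma~\ref{blind} is
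unchanged. Now $\OPT\le3\varepsilon n$, while missing a class costs at least $1$.
\end{remark}

\subsection{Random formats}

A mechanism could try to escape Theorem~\ref{lower} by drawing the formats at random before the
election. This does not help if all agents receive the same format. For random formats that differ
between agents, we prove a weaker bound, which still rules out having both $c$ and $q$ constant.

\begin{theorem}\label{random}
Let $A=\C$ and $k\le n/2$. Suppose that a mechanism draws formats with at most $c$ tiers
independently of the instance, asks each agent at most $q$ queries, and has bounded distortion.
\begin{enumerate}[(a),nosep]
\item If all agents receive the same format, then $q\ge\min\{k^{1/2^{c-1}},n^{1/(2^c-1)}\}/40$.
\item In general, $q\ge(\log k)^{1/(2^c-1)}/50$.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep $\tau_j=\lambda^{2^j-1}$. For (a), suppose that $2\lambda\tau_{c-1}\le k$ and $4\tau_c\le n$.
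Then we can plant one $\tau_j$-block for every $j<c$, since together they have at most $2\tau_c$
agents and $2\lambda\tau_{c-1}$ groups. Any common format leaves one of them blind, contradicting
Lemma~\ref{blind}. So one of the two inequalities fails, which gives (a).

For (b), let $s=\tau_c$ and $M=3(2c)^s$, and suppose that $k\ge4cMs$. For every $j<c$, plant $M$
$\tau_j$-blocks, using a uniformly random permutation of the agents. This takes at most $2Ms\le k$
agents. Fix the formats, and a window $j$ that is missed by at least $n/c$ agents. Reveal the
members of the $\tau_j$-blocks one at a time. There are at most $Ms\le n/(2c)$ of them, so each one
misses the window with conditional probability at least $1/(2c)$. Hence no block is blind with
probability at most $(1-(2c)^{-s})^M\le e^{-3}$. The mechanism then succeeds with probability at
most $4/9+e^{-3}<1/2$, a contradiction.

It follows that $k<12cs(2c)^s\le(2c)^{5s}$, and so $\log k<5c\lambda^{2^c-1}$. Part (b) follows
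since $(5c)^{1/(2^c-1)}\le5$.
\end{proof}

\subsection{Total queries: Proof of Theorem~\ref{total}}

The cut points divide $[1,\lfloor n/2\rfloor]$ into at most $c$ intervals. So there are integers
$1\le\tau<\tau'\le n/2$, with no cut point strictly between them, such that
$g:=\tau'-\tau\ge(\lfloor n/2\rfloor-1)/c\ge n/(4c)$.

Number the agents, and let $X=\{1,\dots,\tau'\}$. In the instance $I_0$, the set $X$ is one class
and the remaining agents form $k-2$ classes. As before, distances are $0$ within a class and $1$
between classes. An agent ranks herself, then her class, and then the rest, each in numerical
order. For $\tau<e\le\tau'$, obtain $I_e$ by making agent $e$ a class of her own. The other agents
of $X$ move $e$ to position $\tau'$, and all other rankings stay the same. Only positions
$\tau+1,\dots,\tau'$ change, so the ballots do not. In $I_e$ we have $\OPT=0$.

Fix the coins of a mechanism that makes at most $Q$ queries, and let $F$ be its output on $I_0$.
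The queries of this run involve at most $2Q$ agents. For any other $e$, the output on $I_e$ is $F$.
If $F$ succeeds on $I_e$, then it contains $e$ and has at least $k-2$ members outside $X$. This
holds for at most two values of $e$. Averaging over $e$ and the coins gives $(2Q+2)/g\ge1/2$, so
$Q\ge n/(16c)-1$.\qed

\section{A matching constant-factor distortion mechanism when \boldmath$A=\C$}\label{sec:upper}

We first state the two ingredients of the mechanism and deduce Theorem~\ref{upper}. The
ingredients are proved in Sections~\ref{teams}--\ref{sampleproof}. Let $\gamma=44$ and
$\beta=57\gamma^2$.

\subsection{Estimating distances from ballots}

A \emph{column} for a source $s\in\C$ is a list of numbers $\td(x,s)$, one for each $x\in\C$, with
\[
d(x,s)\le\td(x,s)\le\beta\, d(x,s).
\]
Asking for $K$ columns directly takes $K$ queries per agent. Ballots let the agents share this
work. For a format $T=(t_1,\dots,t_c)$, define
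\[
W(T,K)=\sum_{j=0}^{c-1}\frac{\min\{K,\;t_{j+1}/t_j\}}{t_j}.
\]

\begin{theorem}\label{oracle}
Suppose that all agents use a format $T$ with $t_j\ge2^{j-1}$ for all $j<c$. Given $K$, a
deterministic polynomial-time procedure returns columns for $K$ adaptively chosen sources, and asks
each agent $O(W(T,K)+1+\log^*c)$ queries in all.
\end{theorem}

\subsection{Adaptive sampling without an estimate of \boldmath$\OPT$}\label{sampling}

As in~\cite{PS25}, we sample an agent in proportion to the amount by which her cost exceeds a
threshold. Our threshold is a small multiple of the average of the $\ell$ largest current costs.

\begin{algorithm}[ht]
\caption{Adaptive sampling with a moving threshold}\label{alg}
\begin{algorithmic}[1]
\STATE Let $S$ consist of an arbitrary agent, and request her column.
\FOR{$i=1,\dots,144\beta k$}
\STATE Let $v_x=\min_{s\in S}\td(x,s)$ for $x\in\C$, and let $\theta=\topl(v)/(20\beta\ell)$.
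If $\theta=0$, return $S$.
\STATE Sample an agent $x$ with probability proportional to $\max\{v_x-\theta,0\}$.
\STATE Add $x$ to $S$, and request her column.
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{sample}
With probability at least $1-e^{-k}$, the output $S$ of Algorithm~\ref{alg} satisfies
$\topl(d(\C,S))\le60\beta^2\OPT$.
\end{theorem}

\subsection{The mechanism: \boldmath$O(\Phi+\log^*c)$ per-agent queries}

\paragraph{The format.}
Let $r=\lceil\Phi\rceil$ and $\sigma_j=2^jr^{2^j-1}$. Let $t^*$ be the least positive integer $t$
with $\min\{k/t,n/t^2\}\le r$, and let $h$ be the least index with $\sigma_h\ge t^*$. The format
$T$ has $t_j=\sigma_j$ for $j<h$, followed by $t_h=t^*$ and $t_{h+1}=n$. Note that $t^*\le k<n$.

\paragraph{The mechanism.}
Run Algorithm~\ref{alg}, obtaining its $K=144\beta k+1$ columns from Theorem~\ref{oracle}. Form the
graph on $\C$ that has an edge of length $\td(x,s)$ for every $x\in\C$ and $s\in S$. Let $\hd$ be
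its shortest-path metric. Return the committee that $\mathcal A$ computes for $(\C,\hd)$.

\begin{proof}[Proof of Theorem~\ref{upper}]
The second term of~\eqref{phi} gives $t^*\le L$. The first term gives $k\le r^{2^{c-1}}$ or
$n\le r^{2^c-1}$. In either case $t^*\le\sigma_{c-1}$, so $h\le c-1$. Thus $T$ has at most $c$
tiers and length at most $L$. Also, $t_j\ge\sigma_{j-1}\ge2^{j-1}$ for $1\le j\le h$, so
Theorem~\ref{oracle} applies.

Suppose that the event of Theorem~\ref{sample} occurs. Let $S^*$ be an optimal committee, and obtain
$F\subseteq S$ by replacing each member of $S^*$ with its nearest point in $S$. By the triangle
inequality, $d(x,F)\le2d(x,S^*)+d(x,S)$ for all $x$. Since $\hd\le\beta d$ on $\C\times S$, the cost
of $F$ under $\hd$ is at most $\beta(2+60\beta^2)\OPT$. Since $d\le\hd$ everywhere, the true cost of
the output is at most $6\beta(2+60\beta^2)\OPT$.

\medskip\noindent\emph{Query complexity.} We have $\sigma_{j+1}/\sigma_j^2=2^{1-j}r$, and so
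\[
W(T,k)\le\sum_{j<h}\frac{\sigma_{j+1}}{\sigma_j^2}
+\min\Bigl\{\frac k{t^*},\frac n{(t^*)^2}\Bigr\}\le5r.
\]
Hence $W(T,K)\le(K/k)\,W(T,k)=O(\Phi)$, and the bound follows from Theorem~\ref{oracle}.
\end{proof}

For $c=\lceil\log\log k\rceil+1$, the first term of~\eqref{phi} is at most $2$. A top-$L$ ranking
determines the ballot for every format of length at most $L$. This gives the last two rows of
Table~\ref{summary}. We can also solve for the number of tiers.

\begin{corollary}
There is a constant $C_0$ such that the following holds for $A=\C$, $4\le k\le n/2$ and
$C_0\log^*k\le q\le k$. The least number of tiers that permits constant distortion with $q$ queries
per agent is $\log(\log k/\log q)\pm O(1)$.
\end{corollary}

\begin{proof}
Take $L=n$. Since $n\ge k$, we have $k^{1/2^c}\le\Phi\le k^{1/2^{c-1}}$. Theorem~\ref{lower} gives
$2^c\ge\log k/\log(20q)$. Conversely, for $c=\lceil\log(\log k/\log q)\rceil+2$,
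Theorem~\ref{upper} uses $O(\sqrt q+\log^*k)$ queries per agent, which is at most $q$ when $C_0$ is
large enough.
\end{proof}

\subsection{Forming teams}\label{teams}

\begin{definition}
A \emph{$(t,\eta)$-layer} consists of a set $P$ of \emph{leaders} whose \emph{teams} $N_t(p)$,
$p\in P$, are pairwise disjoint, together with a leader $\pi(x)\in P$ and a known number $u(x)$ for
each agent $x$, such that
\[
d(x,\pi(x))\le u(x)\le\eta\,\rho_t(x)\qquad\text{and}\qquad\rho_t(\pi(x))\le\eta\,\rho_t(x).
\]
\end{definition}

\begin{lemma}\label{layer}
Suppose that we know the sets $N_t(x)$. Suppose also that for each agent $x$ we know a \emph{proxy}
$a(x)\in\C$ and a number $u'(x)$ with $d(x,a(x))\le u'(x)\le\eta\,\rho_t(x)$. Then we can build a
$(t,5\eta+4)$-layer by asking at most two queries of each proxy and none of anyone else.
\end{lemma}

\begin{proof}
We drop the subscript $t$. Call a proxy $y$ \emph{closed} if $N(z)=N(y)$ for all $z\in N(y)$, and in
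that case put $\hat\rho(y)=0$. Otherwise, there are $z\in N(y)$ and $z'\in N(z)\setminus N(y)$, and
we query $\hat\rho(y):=d(y,z')$. In this case
\[
\rho(y)\le\hat\rho(y)\le d(y,z)+\rho(z)\le3\rho(y).
\]
Scan the proxies in non-decreasing order of $\hat\rho$. Make $y$ a leader if $N(y)$ is disjoint from
the teams chosen so far. For every proxy $y$, there is then a leader $p$, possibly $y$ herself, with
$\hat\rho(p)\le\hat\rho(y)$ and with some $w\in N(p)\cap N(y)$. We claim that
\begin{equation}\label{four}
d(y,p)\le4\rho(y)\qquad\text{and}\qquad\rho(p)\le4\rho(y).
\end{equation}
If $p$ is not closed, then $\rho(p)\le\hat\rho(p)\le\hat\rho(y)\le3\rho(y)$, and
$d(y,p)\le d(y,w)+d(w,p)\le4\rho(y)$. If $p$ is closed, then $p\in N(p)=N(w)$. Hence
$d(y,p)\le d(y,w)+\rho(w)\le3\rho(y)$, and $\rho(p)\le\rho(y)+d(y,p)\le4\rho(y)$.

The second query to $y$ is $d(y,p)$. For each $x$ with $a(x)=y$, set $\pi(x)=p$ and
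$u(x)=u'(x)+d(y,p)$. The lemma follows from~\eqref{four} and $\rho(y)\le(1+\eta)\rho(x)$.
\end{proof}

Making every agent her own proxy at every cut point would take $2c$ queries per agent. We do better
by letting a team of size $t$ supply the proxies for the next $t$ cut points.

\begin{lemma}\label{alllayers}
Under the hypothesis of Theorem~\ref{oracle}, we can build a $(t_j,\gamma)$-layer for every $j<c$
with $O(1+\log^*c)$ queries per agent in all.
\end{lemma}

\begin{proof}
Define \emph{base indices} by $j_0=0$ and $j_{i+1}=j_i+t_{j_i}+1$. Since
$j_{i+1}\ge j_i+2^{j_i-1}+1$, there are $O(1+\log^*c)$ base indices below $c$.

For a base index $j<c$, apply Lemma~\ref{layer} with $a(x)=x$ and $\eta=0$ to get a $(t_j,4)$-layer
$(P,\pi,u)$. Number the members of each team from $1$ to $t_j$, and ask each member for her distance
to the leader. Now let $1\le s\le t_j$ with $j+s<c$. Take $a(x)$ to be member number $s$ of the team
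of $\pi(x)$, and put $u'(x)=u(x)+d(a(x),\pi(x))$. Then
\[
d(x,a(x))\le u'(x)\le8\rho_{t_j}(x)\le8\rho_{t_{j+s}}(x),
\]
so Lemma~\ref{layer} gives a $(t_{j+s},44)$-layer. The teams are disjoint, so an agent is a proxy
for at most one value of $s$. She is therefore asked at most five queries per base index.
\end{proof}

\subsection{Computing columns: Proof of Theorem~\ref{oracle}}\label{oracleproof}

Build the layers of Lemma~\ref{alllayers}. We refer to the layer for $t_j$ as level $j$. A leader
$p$ at level $j$ \emph{probes} an agent $z$ as follows: some member $y$ of her team is asked for
$d(y,p)$ and $d(y,z)$, and we record the sum $\mu(p,z)$. Whichever member is used,
\begin{equation}\label{probe}
d(p,z)\le\mu(p,z)\le d(p,z)+2\rho_{t_j}(p).
\end{equation}
Each leader at level $j$ will make at most $M_j=\min\{K,\lfloor t_{j+1}/t_j\rfloor\}+1$ probes.

\paragraph{Sharing the probes.}
Suppose that each team divided its $M_j$ probes equally, and fractionally, among its members. An
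agent is in at most one team per level, so her load would be at most
$\sum_{j<c}M_j/t_j\le W(T,K)+3$. This is a feasible flow in the bipartite graph of teams and agents.
By integrality of flows, we can compute in advance an integral allocation in which every agent
serves at most $\lceil W(T,K)\rceil+3$ probes. This gives the claimed query bound. It remains to
compute the columns within this allowance.

\paragraph{The estimates.}
Put $\td(s,s)=0$. For $x\ne s$, the \emph{level} of the pair $(x,s)$ is the index $j$ with
$s\in N_{t_{j+1}}(x)\setminus N_{t_j}(x)$. Fix $j$, write $t=t_j$ and $t'=t_{j+1}$, and let $\pi,u$
refer to level $j$. Consider a pair $(x,s)$ of this level, and let $D=d(x,s)$ and $p=\pi(x)$. We have
$\rho_t(x)\le D$, and hence $\rho_t(s)\le2D$. Therefore
\begin{equation}\label{basic}
u(x),\ \rho_t(p)\le\gamma D\qquad\text{and}\qquad u(s),\ \rho_t(\pi(s))\le2\gamma D.
\end{equation}
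By following the path $p,x,s,\pi(s),z$, and then using~\eqref{probe}, we obtain
\begin{equation}\label{reach}
d(p,z)\le6\gamma D\quad\text{and}\quad\mu(p,z)\le8\gamma D
\qquad\text{for every }z\in N_t(\pi(s)).
\end{equation}
Call $(x,s)$ \emph{regular} if $N_t(\pi(s))\subseteq N_{t'}(p)$. Otherwise, call it
\emph{irregular}, and call any $z\in N_t(\pi(s))\setminus N_{t'}(p)$ a \emph{witness} for it. These
notions depend only on the ballots and the layers.

\medskip\noindent\emph{Regular pairs.} When the column of $s$ is requested, $p$ probes $\pi(s)$,
unless she has already done so at this level. We set
\[
\td(x,s)=u(x)+\mu(p,\pi(s))+u(s).
\]
This is at least $D$ by the triangle inequality, and at most $11\gamma D$ by~\eqref{basic}
and~\eqref{reach}. The leader $p$ makes at most one such probe per source. Moreover, the leaders that
she probes have disjoint teams of size $t$ inside $N_{t'}(p)$. So she makes at most $M_j-1$ such
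probes.

\medskip\noindent\emph{Irregular pairs.} These share one probe per leader, made before any column is
requested. Among all irregular pairs $(x_0,s_0)\in\C\times\C$ of level $j$ with $\pi(x_0)=p$, choose
one that minimizes $u(x_0)$. Let $z_0$ be a witness for it, and let $p$ probe $z_0$. For every
irregular pair $(x,s)$ of level $j$ with $\pi(x)=p$, we set
\[
\td(x,s)=u(x)+\mu(p,z_0).
\]
Since $s\in N_{t'}(x)$ and $z_0\notin N_{t'}(p)$, we have
\[
D\le\rho_{t'}(x)\le u(x)+\rho_{t'}(p)\le u(x)+d(p,z_0)\le\td(x,s).
\]
For the upper bound, note that $(x,s)$ has a witness $z$ of its own. Although $z$ need not be
probed, its existence and~\eqref{reach} show that $\rho_{t'}(p)\le d(p,z)\le6\gamma D$. By the
choice of $x_0$,
\[
d(x_0,s_0)\le\rho_{t'}(x_0)\le u(x_0)+\rho_{t'}(p)\le u(x)+6\gamma D\le7\gamma D.
\]
Applying~\eqref{reach} to $(x_0,s_0)$ now gives $\mu(p,z_0)\le56\gamma^2D$. Hence
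$\td(x,s)\le57\gamma^2D=\beta D$.\qed

\subsection{Analysis of Algorithm~\ref{alg}: Proof of Theorem~\ref{sample}}\label{sampleproof}

Let $S^*$ be an optimal committee, with non-empty clusters $C_i$ and centers $o_i$. Put
$\omega=\OPT/\ell$ and $e_x=\max\{d(x,S^*)-\omega,0\}$. Fewer than $\ell$ agents have $e_x>0$, and so
$\sum_xe_x\le\OPT$. Let $\bar e_i$ be the average of $e_x$ over $C_i$, and let
$a_i=\omega+2\bar e_i$. The \emph{core} of $C_i$ is $\{x\in C_i:e_x\le2\bar e_i\}$. It contains at
least half of $C_i$, and its members are within distance $a_i$ of $o_i$.

For the current set $S$, let $\Delta_i=d(o_i,S)$. Call $C_i$ \emph{settled} if $\Delta_i\le2a_i$. A
settled cluster stays settled, and sampling an agent from the core of a cluster settles it.

\begin{lemma}\label{progress}
If $V:=\topl(v)>60\beta^2\OPT$ at the start of an iteration, then the sampled agent lies in the core
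of an unsettled cluster with probability at least $1/(18\beta)$.
\end{lemma}

\begin{proof}
Give agent $x$ the weight $w_x=\max\{v_x-\theta,0\}$. Let $Z$ be the total weight, and let $Z'$ be
the weight of the cores of the unsettled clusters. We have $Z\ge V-\ell\theta\ge19V/20$. The
hypothesis gives $\theta\ge3\beta\omega$. For $x\in C_i$,
\[
v_x\le\beta\,d(x,S)\le\beta(\omega+e_x+\Delta_i).
\]
We bound the weight of three kinds of clusters.
\begin{itemize}[leftmargin=*,itemsep=0.2ex]
\item \emph{Settled clusters.} Here $v_x\le\beta(3\omega+e_x+4\bar e_i)$, so
$w_x\le\beta(e_x+4\bar e_i)$. Their total weight is at most $5\beta\OPT$.
\item \emph{Unsettled clusters with $\Delta_i<4\theta$.} An agent outside the core has $e_x>0$, so
there are at most $\ell$ such agents in all. Their total weight is at most
$\beta(\ell\omega+\OPT+4\ell\theta)=2\beta\OPT+V/5$.
\item \emph{Unsettled clusters with $\Delta_i\ge4\theta$.} An agent in the core has
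$v_x\ge\Delta_i-a_i\ge\Delta_i/2$, and hence $w_x\ge\Delta_i/4$. So the core has weight at least
$|C_i|\Delta_i/8$. The whole cluster has weight at most
$\beta|C_i|(\omega+\bar e_i+\Delta_i)\le\frac32\beta|C_i|\Delta_i$, which is at most $12\beta$ times
the weight of its core.
\end{itemize}
Adding these bounds gives $Z\le12\beta Z'+7\beta\OPT+V/5$. The last two terms sum to at most
$19V/60\le Z/3$. Hence $Z'\ge Z/(18\beta)$.
\end{proof}

Call an iteration \emph{good} if it starts with $\topl(v)\le60\beta^2\OPT$ or settles a new cluster.
Iterations skipped because $\theta=0$ also count as good. By Lemma~\ref{progress}, the number of good
iterations stochastically dominates a binomial variable with mean $8k$. By a Chernoff bound, it
exceeds $4k$ with probability at least $1-e^{-k}$. At most $k$ iterations settle a new cluster, so in
this event $\topl(v)\le60\beta^2\OPT$ at some time. The theorem follows because $d(x,S)\le v_x$ and
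$S$ only grows.\qed

\section{Extension to the setting \boldmath$A\ne\C$}

When $A\ne\C$, a set of $t$ nearby candidates no longer comes with $t$ agents who can answer queries.
The recurrence $t_{j+1}=O(qt_j^2)$ then becomes $t_{j+1}=O(qt_j)$.

\subsection{Lower bound: Proof of Theorem~\ref{general}(a)}

Let $\lambda=10q$, and suppose that $\lambda\le k$ and $\lambda^c\le m/2$. One of the $c$ intervals
$(\lambda^j,\lambda^{j+1})$, $0\le j<c$, contains no cut point. Form a block of $\lambda$ groups, each
with one agent and $\lambda^j$ candidates. Divide the remaining agents and candidates into
$k-\lambda+1$ groups, each with at least one agent and one candidate. This is possible since $n>k$ and
$m/2\ge k$. Merge a random pair of groups of the block. Define the distances and rankings as in
Section~\ref{sec:lower}, with each ranking restricted to the candidates.

The ballots do not depend on the merge, and the agents of the block answer at most $q\lambda$ queries.
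The proof of Lemma~\ref{blind} bounds the success probability by
$(q\lambda+\lambda-1)/\binom\lambda2\le4/9$, a contradiction. Thus
$10q>\min\{k,(m/2)^{1/c}\}\ge\frac12\min\{k,m^{1/c}\}$.\qed

\subsection{Upper bound: Proof of Theorem~\ref{general}(b)}

We replace teams by random candidates, as in~\cite{TZ05}, and keep the witnesses. Let
$r=\lceil m^{1/c}\rceil$. The cut points are the powers $r,r^2,\dots$ that are less than $m$, followed
by $m$. There are at most $c$ of them, and by decreasing $c$ we may assume that there are exactly $c$.

Let $\kappa=3\ln(4mn)$. For $1\le j<c$, let $P_j$ contain each candidate independently with probability
$\min\{1,\kappa/t_j\}$. By Chernoff and union bounds, with probability at least $1/2$ we have
\[
P_j\cap N_{t_j}(x)\ne\varnothing\quad\text{and}\quad|P_j\cap N_{t_{j+1}}(x)|\le2\kappa r
\qquad\text{for all $x$ and $j$.}
\]
This can be checked from the ballots, so we resample until it holds. Ask each agent $x$ for her distance
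to every candidate in $N_{t_1}(x)$ and in the sets $P_j\cap N_{t_{j+1}}(x)$. We thereby learn a nearest
candidate $f(x)$, the distance $g(x)=d(x,f(x))$, and the distance to some
$\pi_j(x)\in P_j\cap N_{t_j}(x)$ for each $j$.

For agents $x,y$, let $D=d(x,f(y))+g(y)$, and note that $d(x,y)\le D$. We compute a number $e(x,y)$ with
$d(x,f(y))\le e(x,y)\le12D$. If $f(y)\in N_{t_1}(x)$, then $d(x,f(y))$ is already known. Otherwise
$f(y)\in N_{t_{j+1}}(x)\setminus N_{t_j}(x)$ for some $j\ge1$. Then $\rho_{t_j}(x)\le D$, so
$d(y,\pi_j(y))\le2D$ and $d(x,\pi_j(y))\le3D$. There are two cases.
\begin{itemize}[leftmargin=*,itemsep=0.2ex]
\item If $\pi_j(y)\in N_{t_{j+1}}(x)$, set $e(x,y)=d(x,\pi_j(y))+d(y,\pi_j(y))+g(y)$. All three terms are
known, and their sum lies between $d(x,f(y))$ and $6D$.
\item Otherwise, $\rho_{t_{j+1}}(x)\le3D$. Among the agents that fall in this case for the same $x$ and
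$j$, let $y_0$ minimize $g$. Set $e(x,y)=d(x,\pi_j(y_0))$, which takes one query to $x$ for each $j$. Then
\[
d(x,f(y))\le\rho_{t_{j+1}}(x)\le e(x,y)\le3\bigl(d(x,f(y_0))+g(y_0)\bigr)
\le3\bigl(\rho_{t_{j+1}}(x)+g(y)\bigr)\le12D.
\]
\end{itemize}
Each agent has been asked $O(c\kappa r)$ queries, as required.

Let $\hd$ be the shortest-path metric on $\C$ with an edge of length $e(x,y)+g(y)$ for each ordered pair
$(x,y)$. Then $d(x,y)\le\hd(x,y)\le13\,(d(x,y)+2g(y))$. Run $\mathcal A$ on $(\C,\hd)$ to get a set $Y$ of
at most $k$ agents, and return $f(Y)$.

To bound the cost, choose from each optimal cluster, with center $o$, the agent $y$ nearest to $o$. Every
$x$ in this cluster has $d(x,y)\le2d(x,o)$ and $g(y)\le d(x,o)$, so $\hd(x,y)\le52\,d(x,o)$. Hence
$\topl(d(\C,Y))\le6\cdot52\,\OPT$. Finally, for all agents $x,y$ we have
$d(x,f(y))\le d(x,y)+g(y)\le2d(x,y)+g(x)$, and $\topl(g)\le\OPT$. So the output costs at most
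$625\,\OPT$.\qed

\section{Conclusions}

For $A=\C$ and $k\le n/2$, we determined the per-agent query complexity of constant distortion as a
function of the number of tiers and the length of the ballot, up to a constant factor and an additive
$O(\log^*c)$. Very coarse ballots suffice for a small per-agent complexity. They do not suffice for a small
total complexity, or when the candidates are separate from the agents.

Three gaps remain. We do not know whether the $\log^*c$ term is needed. The two parts of
Theorem~\ref{general} differ by a factor of $O(c\log(mn))$ when $m^{1/c}\le k$. Finally, random formats
that differ between agents are covered only by the weaker bound of Theorem~\ref{random}(b), and formats
chosen after seeing other ballots or answers are not covered at all. In those models, the members of a team
might share the ordinal work as well as the queries.

\end{document}
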